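# Almost Exact Recovery by Local Label Spreading against a Monotone Adversary

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph-based semi-supervised methods classify a node from its neighborhood, and on the Stochastic Block Model they need very few labels. We ask how many labels they need when a monotone adversary, who sees the graph and the labeled set, may add edges inside communities and delete edges between them. We consider two symmetric communities, a fixed ratio $p/q>1$ of edge probabilities, an average degree $d\to\infty$ that is at most polylogarithmic in $n$, and at most $nd^{O(1)}$ added edges. The critical fraction of labels is governed by an explicit step function $\gamma=\gamma(p/q)$. If the fraction exceeds $d^{-\gamma}$ by a suitable power of $\log d$, a flow-based version of Label Spreading that knows the parameters achieves almost exact recovery in $(\log d)^2$ rounds. If it is $o(d^{-\gamma})$ and $p/q$ is not a jump point of $\gamma$, some adversary makes every algorithm of radius $o(\log n/\log\log n)$ asymptotically no better than a coin toss. For noisy labels on a fraction at least $(\log d)^4/d$ of the nodes, there is a sharp transition at label accuracy $p/(2p-q)$.

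**Keywords:** Semi-supervised clustering · label spreading · local algorithms · semirandom models · stochastic block model.

## 1 Introduction and previous work

In semi-supervised graph clustering, an oracle gives the community of a few nodes and the others must be inferred from the graph. Methods such as Label Spreading [16, 17] do this by passing information along edges. They scale well because they are distributed: after $R$ iterations, a node has used only its neighborhood of radius $R$.

Avrachenkov and Dreveton [2] set out to explain the success of these methods. On the two-community Stochastic Block Model (SBM) with logarithmic degrees, they proved that Label Spreading achieves almost exact recovery, that is, a vanishing fraction of errors, from a constant fraction of labels. They asked what happens with a sublinear number of labels, and whether modified versions of the method do better.

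Much has since been learned on the SBM itself. Randomly revealing a constant fraction of the labels does not move the exact recovery threshold [14]. What labels do provide is locality. With bounded degrees, two symmetric communities and any positive fraction of labels, local algorithms are as accurate as global ones [11, 13, 15]. With growing degrees $n^{o(1)}$, message passing achieves almost exact recovery from a fraction $n^{-o(1)}$ of labels [6]. Noisy labels are treated in [3, 13].

These results assume homogeneous communities. The usual test of whether a method depends on that assumption is the monotone adversary [8], who adds edges inside communities and deletes edges between them. Three works are closest to ours.

- Moitra, Perry and Wein [12] showed that this adversary moves the detection threshold. They also showed that at high signal-to-noise ratio it is tolerated by semidefinite programming on graphs, and by recursive majority on trees with revealed leaves.
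- Fei and Chen [7] proved that the error of semidefinite programming remains exponentially small in the signal-to-noise ratio under monotone changes.
- Bhaskara et al. [4] showed that adding edges can defeat normalized spectral bisection.

To our knowledge, it was not known whether locality survives the adversary. We show that it survives only down to a critical fraction of labels, even though the signal-to-noise ratio tends to infinity.

Our setting has two symmetric communities, a fixed ratio $p/q>1$, and a diverging, at most polylogarithmic degree $d$. The adversary sees the labeled set and adds at most $nd^{O(1)}$ edges. Apart from countably many ratios, and up to a power of $\log d$, the critical fraction for local algorithms is $d^{-\gamma}$. Some values of $\gamma$ follow, with rounded endpoints.

| $p/q$ | (1.47, 1.62) | (1.62, 2) | (2, 3.30) | (3.30, 4.69) | $\to\infty$ |
|---|---|---|---|---|---|
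| $\gamma$ | 4/3 | 3/2 | 2 | 3 | $\sim (p/q)\log 2$ |

The reason is that a label has a finite range. As labels spread, the adversary can multiply the proportion of correct opinions by $p/(p+q)$ at each step. Errors can be corrected only when the opinions have reached a density of about $1/d$, and only if the proportion of correct ones still exceeds $p/(2p-q)$.

Section 2 defines local algorithms and the operations used by our method. Section 3 states and proves the results, and also shows that the method of [2] is not robust at any constant fraction of labels. Section 4 lists open questions.

## 2 Semi-supervised graph clustering with local algorithms (Robust Label Spreading)

Let $G=(V,E)$ be a graph on $n$ nodes. Node $v$ has a spin $\sigma_v\in\{+,-\}$, and the communities are $V_+$ and $V_-$. The spins are revealed on a set $\ell$, and we write $\ell_s=\ell\cap V_s$.

An algorithm has *radius* $R$ if its output at $v$ depends only on the ball of radius $R$ around $v$, with its node names and revealed labels. It may also use the model parameters and independent randomness. Examples are $R$ rounds of any message-passing scheme, such as iterative Label Spreading, belief propagation or a graph neural network.

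The version of Label Spreading in [2] outputs the sign of the vector $X$ defined by

$$X_v=\sigma_v\quad(v\in\ell),\qquad X_v=\sum_{u\sim v}\frac{X_u}{\sqrt{\deg u\,\deg v}}\quad(v\notin\ell).\tag{1}$$

Our method replaces averages by flows with capacities. It keeps two vectors $w^+,w^-\in[0,1]^V$. The *mass* of $w$ is $|w|=\sum_v w_v$. The *purity* of $w^s$ is the fraction of its mass lying in $V_s$, and the rest of its mass is *wrong*.

**The flow routine.** Fix an integer $t_0$ and discard the edges at nodes of degree above $2^{t_0}$. Each remaining edge gives two arcs. The routine takes a set of arcs (all of them by default), a cap $c_{uv}$ for each arc, and a sending and a receiving capacity for each node. A sender or receiver is *full* if its load exceeds half of its capacity.

Start from the flow $2^{-t_0}c_{uv}$. In each of $t_0$ rounds, double the flow on every arc whose sender and receiver are not full. The initial flow will always respect the capacities, hence so does the final one. Loads only increase, so at the end

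$$\text{every arc carries its cap, or has a full sender, or has a full receiver.}\tag{2}$$

This is the standard doubling scheme for distributed fractional matchings (see e.g. [9]). We use it in three ways.

- **Spread** acts on one vector $w$, with parameters $d'/2\le a'\le d'$ and $\Lambda$. The caps are $w_u$, the sending capacities $2d'w_u$, and the receiving capacities $\Lambda$. If $u$ sends $y_u>0$ in total, its outgoing flow is then multiplied by $d'w_u/\max(y_u,a'w_u)\le2$. The new weight of a node is its resulting inflow divided by $2\Lambda$.
- **Cancel** has a parameter $h\le1$. The caps are $hw^+_uw^-_v$, the sending capacities $w^+_u$, and the receiving capacities $w^-_v$. The flow sent is subtracted from $w^+$, and the flow received from $w^-$.
- **Vote** has a parameter $\Gamma$ and a finite set of levels $D$. For each spin $s$ and each level $D$, use caps $w^s_u$, sending capacities $\Gamma w^s_u$, and receiving capacities $2D$. A node *passes* if it receives at least $D$. It outputs the spin for which it passes the highest level, with ties broken arbitrarily.

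*Robust Label Spreading* spreads the labels, cancels several times, and votes. The parameters are given in Section 3. The idea of cancelling opposite opinions comes from population protocols for majority [1].

## 3 Analysis on semirandom SBM graphs

We write $G_0$ for the random graph and $G$ for the observed one. "With high probability" (w.h.p.) means with probability tending to one. The concentration inequalities that we use can be found in [5].

**Assumption 1 (Symmetric SBM).** *The spins are independent and uniform. Given the spins, the edges of $G_0$ are independent, with probability $p$ inside communities and $q$ between them. The ratio $p/q>1$ is fixed.*

Put $a=np/2$, $b=nq/2$ and $d=a+b$.

**Assumption 2 (Moderate sparsity).** *We have $d\to\infty$ and $d\le(\log n)^{O(1)}$.*

**Assumption 3 (Random labels).** *Each node is labeled independently with probability $r=r(n)$.*

**Assumption 4 (Monotone adversary).** *After seeing $\sigma$, $G_0$ and the labels, an adversary forms $G$. It may delete any edges between communities and add at most $nd^\kappa$ edges inside communities, where $\kappa\ge2$ is fixed.*

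Define

$$x_*=\frac{p}{2p-q},\qquad \beta_j=\frac{p^j}{p^j+q^j},\qquad N=\min\{j:\beta_j>x_*\},\qquad\beta=\beta_N,$$

$$k=\max\{j:\beta^j>x_*\},\qquad \gamma=1+\frac kN.$$

We call $p/q$ *critical* if $\beta_{N-1}=x_*$ or $\beta^{k+1}=x_*$. These countably many ratios are the jump points of $\gamma$.

If $p>2q$, then $N=1$. If $p\le2q$, then $k=1$. Indeed, $\beta_{N-1}\le x_*$ means $(q/p)^{N-1}\ge1-q/p$. For $p\le 2q$ this gives $1/\beta\ge1+\frac12(1-q/p)$, hence $1/\beta^2>1/x_*$.

**Theorem 1 (Label threshold for local recovery).** *Suppose that Assumptions 1–4 hold.*

*(i) If $r\ge d^{-\gamma}(\log d)^{4k+4}$, then Robust Label Spreading, with parameters depending on $n,p,q,r,\kappa$, has radius at most $(\log d)^2$. W.h.p. it misclassifies $o(n)$ nodes, simultaneously for all adversaries.*

*(ii) If $rd^\gamma\to0$ and $p/q$ is not critical, there is a randomized adversary against which every algorithm of radius $o(\log n/\log\log n)$ misclassifies an expected fraction at least $1/2-o(1)$ of the nodes.*

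When $d=\Theta(\log n)$, the radius in (i) is $O((\log\log n)^2)$, while (ii) covers every radius of smaller order than the typical distance in $G_0$. The algorithm in (ii) may know the adversary's strategy.

**Theorem 2 (Noisy oracle).** *Suppose that Assumptions 1–4 hold, but that each revealed label is correct independently with a fixed probability $x>1/2$.*

*(i) If $x>x_*$ and $r\ge(\log d)^4/d$, the conclusion of Theorem 1(i) holds, with parameters also depending on $x$.*

*(ii) If $x\le x_*$, then for any $r$ there is a randomized adversary against which every algorithm of radius $o(\log n/\log\log n)$ has expected error at least $r(1-x)+(1-r)/2-o(1)$. This is the error obtained by ignoring the graph.*

Section 3.1 shows why (1) has to be modified. Section 3.2 analyzes the three operations, Sections 3.3 and 3.4 construct the adversary, and Section 3.5 proves the theorems.

### 3.1 Failure of the normalized Laplacian

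As in [4], it is enough to raise some degrees.

**Proposition 1.** *Suppose that Assumptions 1–4 hold with a constant $r\in(0,1)$. If $d\ge C\log n$ for a large enough $C=C(r,p/q)$, some adversary makes (1) misclassify $\Omega(n)$ nodes w.h.p.*

*Proof.* Let $f=q/(p+q)$ and $\delta=r^2f/32$. Put each node of $V_+$ in a set $B$ with probability $\delta$. Add each missing edge inside $V_+\setminus B$ with probability $d^2/n$. By Chernoff's bound, w.h.p. the budget is respected and the following hold.

- Nodes of $V_+\setminus B$ have degree at least $d^2/4$, and all others have degree in $[d/2,2d]$.
- Every node has a fraction at least $r/2$ of its neighbors in $\ell$, and at most $2\delta$ in $B$.
- Every node of $B$ has a fraction at least $rf/2$ of its neighbors in $\ell_-$.

By (1), $X_v/\sqrt{\deg v}$ is the expectation of $\sigma_u/\sqrt{\deg u}$ at the first labeled node $u$ hit by a random walk from $v$. For unlabeled $v$, this node lies in $B$ with probability at most $4\delta/r$. Thus every $v\in B\setminus\ell$ satisfies

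$$\frac{X_v}{\sqrt{\deg v}}\le-\frac{rf}{2\sqrt{2d}}+\frac{4\delta}{r}\sqrt{\frac2d}+\frac2d<0.\qquad\square$$

### 3.2 Spreading, cancellation and vote

Set $g=\log d$, $\Lambda=g^4$, $t_0=\lceil(\kappa+\gamma+2)\log_2d\rceil$ and $\zeta=nd^{-\gamma-1}$. Let $A$ be the adjacency matrix of $G_0$ without the edges at nodes whose degree in $G$ exceeds $2^{t_0}$.

Monotonicity is used only through two facts. Every intra-community edge of $A$ is available to the flow routine. Every available inter-community edge belongs to $A$.

Let $a_u$ and $b_u$ be the intra- and inter-community degrees of $u$ in $A$. Write $p_{ss'}=p$ if $s=s'$, and $p_{ss'}=q$ otherwise.

**Lemma 1.** *W.h.p. the following hold for all adversaries and all $w,w'\in[0,1]^V$. First,*

$$\sum_uw_u\big(|a_u-a|+|b_u-b|\big)\le 2d|w|/g+O(\zeta).\tag{3}$$

*Second, if $w$ is supported on $V_s$ and $w'$ on $V_{s'}$, then*

$$\big|w^TAw'-p_{ss'}|w||w'|\big|\le p|w||w'|/g+g^3(|w|+|w'|)+O(\zeta).\tag{4}$$

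The proof is in the Appendix. The next three lemmas are deterministic on this event.

**Lemma 2 (Spreading).** *Let $\zeta=o(|w|)$ and $p|w|\le1$. Let $a'\ge b'\ge0$, with $d'=a'+b'\gg g^3$. Run Spread on a set of arcs in which $u$ has at least $a'_u$ intra-community arcs of $A$ and at most $b'_u$ inter-community arcs. Suppose that*

$$\sum_uw_u\big[(a'-a'_u)_++(b'_u-b')_+\big]=o(d'|w|).\tag{5}$$

*Then the new mass is $(1-o(1))|w|d'/(2\Lambda)$. If the old purity is $x$, the new one is at least $xa'/d'-o(1)$.*

*Proof.* The total flow is at most $2d'|w|$, so the set $Z$ of full receivers has size at most $4d'|w|/\Lambda$. By (4),

$$w^TA1_Z=O\big(g^3(|w|+|Z|)+\zeta\big)=o(d'|w|).$$

Put $e_u=(a'-a'_u)_++(b'_u-b')_++(A1_Z)_u$. Then $\sum_uw_ue_u=o(d'|w|)$.

Before rescaling, let $u$ send $i_uw_u$ to its own community and $o_uw_u$ to the other. The caps give $o_u\le b'_u\le b'+e_u$. If $u$ is full, then $i_u\ge d'-b'_u$. Otherwise (2) gives $i_u\ge a'_u-(A1_Z)_u$. In both cases $i_u\ge a'-e_u$.

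After rescaling, $u$ therefore sends between $(d'-2e_u)w_u$ and $d'w_u$ in total. The part sent to its own community is

$$d'w_u\,\frac{i_u}{\max(i_u+o_u,a')}\ge(a'-e_u)w_u.$$

Summing over $u$ proves both claims. □

**Lemma 3 (Cancellation).** *Suppose that $w^+$ and $w^-$ have mass $(1+o(1))m_0$, where $pm_0\gg g^3$, and purity at least $x-o(1)$ for a constant $x>x_*$. For every small $\varepsilon>0$ there are constants $\eta,i_0,c>0$ with the following property. After $i_0$ cancellations with $h=\eta/(pm_0)$, both masses equal $m+o(m_0)$ for some $m\ge cm_0$, and the total wrong mass is at most $\varepsilon m$.*

*Proof.* Cancellation preserves the difference of the masses. So, with $m=|w^+|$, we always have $|w^-|=m+o(m_0)$. Let $W_s$ be the wrong mass of $w^s$, and put

$$W=W_++W_-,\qquad z=W/m,\qquad\tau=hpm=\eta m/m_0\le2\eta.$$

The function $\varphi(z)=1-z-(q/p)(1-z/2)$ decreases and vanishes at $2(1-x_*)<1$. Fix $z_0$ strictly between $2(1-x)$ and $2(1-x_*)$. Initially $z\le z_0$, and we analyze one step under this condition.

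Split the flow into three parts: $I$ on intra-community arcs, $J$ from $V_+$ to $V_-$, and $J'$ from $V_-$ to $V_+$. The new values are

$$m'=m-I-J-J',\qquad W'=W-I-2J'.$$

By (4), up to errors $o(m_0)$,

$$J\le hq(m-W_+)(m-W_-)\le\tau m\,\frac qp\,(1-z/2)^2,\qquad J+J'\le\tau m.$$

The full senders and receivers have total weight at most $4(I+J+J')$. Apply (2) and (4) to the remaining weight in each community. Up to $o(m_0)$,

$$I\ge hp\big[(m-W_+)W_-+(m-W_-)W_+\big]-4\tau(I+J+J').$$

The bracket is at least $m^2(z-z^2/2)$. Hence $I\ge\tau m(z-z^2/2-12\eta)-o(m_0)$, and

$$zm'-W'=(1-z)I-zJ+(2-z)J'\ \ge\ \tau m\big[z(1-z/2)\varphi(z)-12\eta\big]-o(m_0).\tag{6}$$

Take $\eta\le\min\{\varepsilon\varphi(z_0)/96,\ (1-z_0)^2/8\}$. The margin $M=m-W$ satisfies

$$M'\ge M-J\ge M-M^2/(8m_0)-o(m_0).$$

Thus $m_0/M$ grows by at most one per step. After any bounded number $i$ of steps, $m\ge M\ge m_0/(C+i)$, where $C$ depends only on $z_0$.

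If $\varepsilon/2\le z\le z_0$, then (6) shows that $z$ decreases by at least $\tau\varepsilon\varphi(z_0)/8-o(1)$. If $z<\varepsilon/2$, then $m'\ge M'\ge m/2$, so the new value of $z$ is below $\varepsilon$. In particular, $z\le z_0$ persists. Finally, $\tau\ge\eta/(C+i)$ at step $i$, and this series diverges. So $z\le\varepsilon$ from some bounded step $i_0$ on. □

The mass $m$ depends on the adversary, which is why the vote uses several levels.

**Lemma 4 (Vote).** *Start from the output of Lemma 3. Let $\lambda=(p/q)^{1/3}$, and use the levels $2pm_0\lambda^{-i}$, $i\ge0$, that are at least $cqm_0$. There are constants $C_0,C_1$, depending only on $p/q$, such that for small $\varepsilon$ and large $n$, Vote with $\Gamma=C_0d$ misclassifies at most $C_1\varepsilon n$ nodes.*

*Proof.* Some level $D_*$ satisfies $\lambda qm\le D_*\le pm/\lambda$. Fix a spin $s$.

At level $D_*$, the total flow is at most $2D_*n\le4dm$. So the full senders have weight at most $8m/C_0$. For large $C_0$ and small $\varepsilon$, the senders in $V_s$ that are not full have weight at least $m/\sqrt\lambda$.

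Let $B$ be the set of nodes of $V_s$ that do not pass. They are not full, so (2) and (4) give

$$\frac{pm}{\lambda}|B|\ge(1-o(1))\frac{pm}{\sqrt\lambda}|B|-O(g^3m).$$

Hence $|B|=O(g^3/p)=o(n)$.

Now let $B_D$ be the set of nodes of $V_{-s}$ that pass for $s$ at a level $D\ge D_*$. The wrong mass sends at most $C_0d\varepsilon m$ in total. By (4),

$$D|B_D|\le(1+o(1))qm|B_D|+O(g^3m)+C_0d\varepsilon m.$$

So $|B_D|=O(\varepsilon dm/D)$, and the sum over all levels $D\ge D_*$ is $O(\varepsilon n)$, with constants depending only on $p/q$. Every node outside these sets, for both values of $s$, is correctly classified. □

### 3.3 Hiding weak beliefs

The next lemma is the converse of Lemma 3. If no spin can be guessed with probability above $x_*$, the adversary can make the graph locally uninformative.

**Lemma 5.** *Let $U\subset V$. Suppose that the labels and all edges not inside $U$ are fixed, and that these edges form a graph of polylogarithmic maximum degree. Let $(\xi_z)_{z\in V}$ be independent. Suppose that each $\sigma_w$, $w\in U$, is a function of the $\xi_z$ with $z$ in a fixed set $\mathrm{anc}(w)\ni w$. Call two nodes* related *if their sets meet. Assume that each node is related to at most $\Delta=(\log n)^{O(1)}$ nodes, and that*

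$$\pi_w(s):=\Pr(\sigma_w=s)\le x_*\quad\text{for all }w\in U\text{ and both }s.$$

*If the edges inside $U$ follow the SBM given the spins, there is a randomized monotone change of them with the following property. For $R=o(\log n/\log\log n)$ and uniformly in $v\in U$, every algorithm of radius $R$ is correct at $v$ with probability at most $\max_s\pi_v(s)+o(1)$.*

*Proof.* For a pair $u,w\in U$ with $x=\pi_u(+)\ge x'=\pi_w(+)$, define a function of $(\sigma_u,\sigma_w)$ by

$$F_{uw}(+,+)=\frac1x,\quad F_{uw}(-,-)=\frac1{1-x'},\quad F_{uw}(+,-)=\frac{x-x'}{x(1-x')},\quad F_{uw}(-,+)=0.$$

A direct check shows that

$$\text{averaging }F_{uw}\text{ over either spin, with the other fixed, gives }1.\tag{7}$$

Let $p_0=px_*$. The adversary changes the edge probabilities to $p_0F_{uw}(\sigma_u,\sigma_w)$, independently across pairs. Since $x\le x_*$ and $1-x'\le x_*$, the intra-community probabilities are at least $p$. The value $F_{uw}(+,-)$ increases with $x$ and with $1-x'$. So the inter-community probabilities are at most $p_0(2x_*-1)/x_*^2=q$. The change is therefore monotone.

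Explore the ball around $v$ breadth first, querying each node of $U$ in it for its neighbors in $U$. Call a transcript *clean* if it touches at most $n^{1/10}$ nodes of $U$, and each newly found edge leads to a node unrelated to all those touched before. Let $P_0$ be the law of the transcript when the graph inside $U$ is instead Erdős–Rényi with parameter $p_0$.

Under $P_0$, degrees are polylogarithmic w.h.p., so the ball has $n^{o(1)}$ nodes. The chance of finding an edge to a related node is then $n^{o(1)}\Delta p_0=o(1)$. So the transcript is clean w.h.p. under $P_0$.

Given the spins, the probability of a transcript $t$ in the modified graph is

$$P_0(t)\prod_{\text{edges }e}F_e\prod_{\text{non-edges }e}\frac{1-p_0F_e}{1-p_0}.\tag{8}$$

Let $t$ be clean. Average the first product over the newly found endpoints, in reverse order of discovery. Each of their spins is independent of all earlier ones, so (7) gives

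$$\mathbf E\Big[1_{\{\sigma_v=s\}}\prod_{\text{edges }e}F_e\Big]=\pi_v(s).$$

For fixed $u$ and $s$, the sum $\sum_w(F_{uw}(s,\sigma_w)-1)$ has mean zero, and each $\xi_z$ changes it by $O(\Delta)$. By the bounded differences inequality, all these sums are at most $n^{2/3}$ in absolute value, except on an event of probability $\exp(-n^{1/3-o(1)})$. That event is negligible, because the first product in (8) is at most $\exp(O(n^{1/10}))$. Outside it, the logarithm of the second product is

$$O\big(p_0n^{1/10+2/3}+p_0^2n^{11/10}\big)=o(1).$$

Hence $\Pr(\sigma_v=s,\ t)\ge(1-o(1))\pi_v(s)P_0(t)$ for all clean $t$. The law of $(\sigma_v,t)$ is thus within $o(1)$ of $\pi_v\otimes P_0$ in total variation. □

### 3.4 Weakening the labels

Throughout this section, $rd^\gamma\to0$ and $p/q$ is not critical. We build layers around the labeled nodes so that Lemma 5 applies outside them. A tiny leak of information could be amplified by later rounds of an algorithm. We therefore make the edges between the layers exactly independent of the spins already in them.

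The adversary runs a randomized procedure on a working copy of $(\sigma,G_0)$. It *settles* pairs of nodes, deciding whether they are edges of the final working graph. Let $\mathcal F$ be the current public information, which includes the labels and all settled pairs. The *belief* of $w$ is $\pi_w(s)=\Pr(\sigma_w=s\mid\mathcal F)$.

Occasionally the procedure changes a spin in the working copy. It then privately marks the node as *corrupted*, and redraws its unsettled pairs from the SBM. Corrupted nodes will be too rare to affect most balls.

**The first layer.** Starting from $\ell$, repeatedly add any node that has at least $N+1$ neighbors in the current set. Call the result $U_0$. Make its spins public, and settle all pairs meeting it without change. Let $U_1$ be the set of other nodes with exactly $N$ neighbors in $U_0$.

To bound these sets we use sequential exposure, as in bootstrap percolation [10]. Let $\bar r=\max(r,d^{-\gamma-1})$ and $t=\lceil3\bar rn\rceil$. Process the nodes of $U_0$ one at a time, exposing their edges to unprocessed nodes. During the first $t$ steps, the expected number of nodes that receive at least $i$ edges is at most $n(tp)^i$.

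For $i=N+1$ this bound is $o(t)$, because $\bar r^Nd^{N+1}\le(\bar rd^\gamma)^N\to0$. Since $|\ell|\le2t/3$ w.h.p., we get $|U_0|\le t$ w.h.p. The case $i=1$ then shows that only $o(n)$ nodes have a neighbor in $U_0$. The case $i=N$ gives $|U_1|\le\mu n$ w.h.p., for some deterministic $\mu\ge d^{-k-1}$ with $\mu d^k\to0$.

Whether $U_0$ equals a given set is determined by $\ell$ and the pairs meeting that set. So, given $\mathcal F$, the spins outside $U_0$ are independent. As $p|U_0|=o(1)$, a node with $n_s$ neighbors of spin $s$ in $U_0$ has

$$\pi_w(+)/\pi_w(-)=(1+o(1))(p/q)^{n_+-n_-}.\tag{9}$$

We maintain the following invariant, which now holds with empty parent sets.

> $(\ast)$ Each node outside $U_0$ has a public set of parents, and the parent relation is acyclic. Given $\mathcal F$, the spins are distributed as if each were drawn by a public rule from the spins of its parents, using independent randomness $\xi_w$. Given also the spins, the unsettled pairs follow the SBM.

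Two nodes are *related* if they share an ancestor, where each node counts as its own ancestor.

**The rounds.** Choose constants $\beta<\beta'<\bar\beta<1$ with $\bar\beta^{k+1}<x_*$, and put $x_j=\max(\bar\beta^j,1/2)$. Choose $\omega\to\infty$ with $\mu(\omega d)^k\to0$, and put $\rho_j=\mu(\omega d)^{j-1}$.

In each round, nodes are visited one at a time in a fixed order. A visit to $w$ uses two sets $T,T'$ and a number $\rho$, and it may or may not *select* $w$.

- Round 1 visits $U_1$. Here $T$ is the set of nodes already visited, $T'=\emptyset$ and $\rho=\rho_2$. Nodes stay in $U_1$ whether selected or not.
- Round $j$, for $2\le j\le k+1$, visits all nodes outside $U_0\cup\dots\cup U_{j-1}$, and the selected ones form $U_j$. Here $T=U_{j-1}$ and $\rho=\rho_j$. For $j\le k$, the set $T'$ is the part of $U_j$ already selected. For $j=k+1$, it is empty.

We abort if some $|U_j|$ exceeds $4\rho_jn$, if a degree in the parent graph exceeds $d\log n$, or if the parent graph inside one layer has a component with at least $\log n$ nodes. Until then, each node is related to at most $\Delta=(\log n)^{O(1)}$ nodes. Also $\rho=o(1)$, and for some deterministic $\delta=o(1)$,

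$$p|T|/\rho+p|T'|\le\delta.\tag{10}$$

**One visit.** We want to select $w$ with parent set $S\subset T\cup T'$ with a probability $\nu(S)$ that does not depend on the spins. The parents will be exactly the neighbors of $w$ in $T\cup T'$. The weight $\nu(S)$ and the rule for $\sigma_w$ are as follows.

*(a) In a round $j\ge2$, with $S=\{u\}\subset T$.* Let $s_u$ be a likeliest spin of $u$, and put $x=\pi_u(s_u)$. Set

$$\nu(S)=\pi_w(-s_u)\,q/(1-\beta').$$

The node $w$ copies $\sigma_u$, with one exception. If $\sigma_u=s_u$, it takes the opposite spin with probability $\min\{1-\bar\beta,\ 1-1/(2x)\}$.

*(b) In all other cases.* Set $\nu(S)=\rho_Sp^{|S|}$, where $\rho_S=1$ if $S$ meets $T$ and $\rho_S=\rho$ otherwise. Fix a small constant $c_0\in(0,1/2)$. A spin is *available* if at least $c_0|S|$ members of $S$ have it. If only one spin is available, $w$ takes it. Otherwise $w$ tosses a coin, whose public bias makes $\Pr(\sigma_w=+\mid\mathcal F,S)$ as close to $1/2$ as possible.

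Let $Q(s,S)$ be $\nu(S)$ times the probability that the rule gives $s$, given the spins of the parents. Put $Q(s)=\sum_SQ(s,S)$. By (10), the nonempty sets have total weight $O(\delta\rho)$, so $Q(s)=(1/2+o(1))\rho$. In the same way, for any $B\subset T\cup T'$,

$$\sum_{S\supset B}\nu(S)=O(p^{|B|}),\qquad\text{and this sum is at most }2\rho p^{|B|}\text{ if }B\subset T'.\tag{11}$$

**Lemma 6.** *Condition on $\mathcal F$ and on all spins except $\sigma_w$. Suppose that $\sigma_w$ has law $\hat\pi=\pi_w+o(1)$. Then the adversary can decide whether to select $w$ without looking at its pairs with $T'$, and can then make monotone changes, so that:*

- *an unselected $w$ has no edge to $T$;*
- *$w$ is selected, with spin $s$ and neighbor set $S$ in $T\cup T'$, with probability exactly $Q(s,S)$.*

*Proof.* Fix $s$. Select $w$ if it has an edge to $T$. This event has probability at most $\delta\rho$. Otherwise, select it with the probability that makes $\Pr(\sigma_w=s,\text{ selected})=Q(s)$. This is possible because $\hat\pi(s)$ is bounded away from zero and $\rho=o(1)$.

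For a selected $w$, expose its edges to $T'$. Let $P(S)$ be the probability of spin $s$, selection, and current neighbor set $S$. The measures $P$ and $Q(s,\cdot)$ have the same total mass, and we transport the first to the second. Write $S=I\cup Y$, where $I$ holds the members with spin $s$. A monotone change may enlarge $I$ and shrink $Y$.

*Targets with $Y\ne\emptyset$.* We fill all targets $I\cup Y$ from the source $Y$, by adding the edges to $I$. By (10), $P(Y)=\Omega(\rho_Yq^{|Y|})$.

A target with $I\neq\emptyset$ has positive mass only if $|I|\ge c_0|Y|$. Its mass is at most $\rho_Yp^{|Y|}\prod_{u\in I}c_u$, where $c_u=p/\rho$ on $T$ and $c_u=p$ on $T'$. As $\sum_uc_u\le\delta$, these targets together need at most

$$\rho_Yp^{|Y|}\sum_{i\ge c_0|Y|}\delta^i\le2\rho_Y(p\delta^{c_0})^{|Y|}=o(P(Y)),$$

uniformly in $Y$.

A target with $I=\emptyset$ has positive mass only under rule (a), with $s=-s_u$. It needs at most $\pi_w(s)q(1-\bar\beta)/(1-\beta')$, while $P(Y)=(1+o(1))\pi_w(s)q$. Since $\bar\beta>\beta'$, every source is large enough.

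*Targets with $Y=\emptyset$.* On all unused mass, delete the inter-community edges. The mass now at a nonempty $I$ is at most $\hat\pi(s)p^{|I|}$ if $I$ meets $T$, and at most $Q(s)p^{|I|}$ otherwise. We claim that it is at most $Q(s,I)$.

Under rule (b), only $s$ is available. So $Q(s,I)=\rho_Ip^{|I|}$, and the claim holds.

Under rule (a) with $s=-s_u$, we have $Q(s,I)=\pi_w(s)q/(1-\beta')\ge\pi_w(s)(p+q)$.

Under rule (a) with $s=s_u$, recall that $w$ has at most $N-1$ neighbors in $U_0$. Earlier visits change its belief only by $o(1)$, as shown after this proof, so (9) still applies. Hence

$$Q(s,I)\ge\pi_w(-s)\,q\,\frac{\beta'}{1-\beta'}\ge(1-o(1))\,\pi_w(s)\,p\,\frac{\beta'}{1-\beta'}\Big(\frac qp\Big)^N.$$

This exceeds $\hat\pi(s)p$, because $\beta'>\beta$. The claim is proved.

The total masses agree, so the remaining deficits add up to the surplus at $\emptyset$. We fill them from there by adding edges. □

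Just before a visit, we change $\sigma_w$ with the smallest probability that makes its conditional law, given $\mathcal F$ and the other spins, equal to

$$\hat\pi(s)=\pi_w(s)+Q(s)-\mathbf E[Q(s)\mid\mathcal F].$$

We then apply Lemma 6 and make the selection and the set $S$ public. This settles the pairs between $w$ and $T$, and also those between $w$ and $T'$ if $w$ is selected. Finally, if two parents of $w$ are related, we corrupt $w$ and replace its rule and its spin by a fair coin.

The public outcome has a law that does not depend on the other spins, so their conditional law is unchanged. The probability that $w$ is unselected and has spin $s$ is

$$\hat\pi(s)-Q(s)=\pi_w(s)-\mathbf E[Q(s)\mid\mathcal F],$$

which is public. So an unselected node remains independent of the others, and its belief moves by $O(\rho)$. Every pair that was examined is settled. Thus $(\ast)$ is preserved.

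**Proposition 2.** *W.h.p. the procedure does not abort and corrupts at most $n^{2/3}$ nodes. At the end, all beliefs on $U=V\setminus(U_0\cup\dots\cup U_k)$ are at most $x_*$. All but $o(n)$ nodes lie in $U$ and have beliefs $1/2+o(1)$.*

*Proof.* *Aborting.* By (11), a visit selects its node with probability at most $2\rho$, and uses a given parent with probability $O(p)$. It produces at least $i$ parents with probability $O((np)^i/i!)$. The bounds on layer sizes and degrees therefore hold w.h.p.

For $2\le j\le k$, (11) also bounds the expected number of $i$-node trees inside $U_j$ by $(en)^i(2\rho_j)^ip^{i-1}$. This equals $p^{-1}(o(1))^i$, which tends to zero for $i=\lceil\log n\rceil$. For $U_1$ the bound is $(e\mu n)^i(O(p))^{i-1}$, with the same conclusion.

*Corruption.* By (11), changing one spin changes $Q(s)$ by $O(p)$. So changing one $\xi_z$ changes it by $O(p\Delta)$. The Efron–Stein inequality gives

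$$\mathrm{Var}(Q(s)\mid\mathcal F)=O(np^2\Delta^2)=n^{-1+o(1)}.$$

A spin is thus changed before a visit with probability at most $n^{-1/2+o(1)}$. By (11), two parents are related with probability $O(n\Delta p^2)$. There are at most $(k+1)n$ visits, and Markov's inequality gives the bound $n^{2/3}$.

*Beliefs.* We show, by induction over the visits, that beliefs on $U_j$ are at most $x_j$. For unselected nodes of $U_1$ this follows from (9). Under rule (a), the larger belief is $\max(\bar\beta x,1/2)\le x_j$. If $S$ is empty or has related members, the beliefs equal $1/2$.

In the remaining case the parents are independent. Rule (b) gives $s$ a probability of at most the larger of $1/2$ and $\Pr(\text{only }s\text{ is available}\mid\mathcal F)$.

If $|S|\le1/c_0$, this event says that all parents have spin $s$. Either $S$ contains a node of $U_j$, which gives the bound $x_j$, or it contains two nodes of $U_{j-1}$, which gives $x_{j-1}^2\le x_j$.

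If $|S|>1/c_0$, the number of parents with spin $-s$ dominates a binomial variable with parameters $|S|$ and $1-\bar\beta$. By Chebyshev's inequality, the event has probability at most $1/2$ once $c_0$ is small enough. This completes the induction.

Beliefs on $U_{k+1}$ are therefore at most $x_{k+1}<x_*$. The other nodes of $U$ were never selected and still satisfy (9). Their beliefs are at most $\beta_{N-1}+o(1)<x_*$, and equal $1/2+o(1)$ if they have no neighbor in $U_0$. All the layers together contain $o(n)$ nodes. □

### 3.5 Thresholds for almost exact recovery

*Proof (of Theorem 1(i)).* Keep each label independently with the probability that reduces the label rate to $r_0=d^{-\gamma}g^{4k+4}$. Below, $\ell$ denotes the retained set. Start from $w^s=1_{\ell_s}$, which has purity one and, w.h.p., mass $(1+o(1))r_0n/2$. Put

$$a'=\frac{a(r_0a)^{N-1}}{(N-1)!},\qquad b'=\frac{b(r_0b)^{N-1}}{(N-1)!},\qquad d'=a'+b'.$$

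Then $a'/d'=\beta$ and $d'=\Omega(d^{1/N})$. We apply Spread $k$ times to each vector.

If $N=1$, we use all arcs, and (5) follows from (3).

If $N\ge2$, then $k=1$. We use only the arcs from $\ell_s$ to nodes that have at least $N$ neighbors in $\ell_s$ in $G$. The adversary can only create such arcs inside $V_s$, and only destroy those going to $V_{-s}$. So it suffices to count them in $G_0$.

Given $\sigma$ and $\ell$, the numbers of these arcs from a node of $\ell_s$ to $V_s\setminus\ell$ and to $V_{-s}$ are binomial. Since $r_0d\to0$, their means are $(1+o(1))a'$ and $(1+o(1))b'$. Their expected absolute deviations from $a'$ and $b'$ are thus $o(d')$. Only $O(\zeta)$ edges of $G_0$ are discarded (see the Appendix), so Markov's inequality gives (5) w.h.p.

Let $m_0=(r_0n/2)\,(d'/(2\Lambda))^k$. Because $N=1$ or $k=1$,

$$pm_0=\Theta\big((r_0d)^Nd^k/\Lambda^k\big)=\Theta\big(g^{(4k+4)N-4k}\big)\gg g^3.$$

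Before each spreading step, $p|w|=O(pm_0\Lambda/d')=o(1)$ and $|w|\gg\zeta$. So Lemma 2 applies each time. Both vectors end with mass $(1+o(1))m_0$ and purity at least $\beta^k-o(1)$, where $\beta^k>x_*$.

Lemmas 3 and 4 now give at most $C_1\varepsilon n$ errors, with radius $O_\varepsilon(\log d)$, for every fixed small $\varepsilon$. The events used do not depend on the adversary. Letting $\varepsilon\to0$ slowly enough gives $o(n)$ errors and keeps the radius below $(\log d)^2$. □

*Proof (of Theorem 1(ii)).* Run the procedure of Section 3.4. It settles exactly the pairs that are not inside $U$. By $(\ast)$ and Proposition 2, Lemma 5 applies conditionally on $\mathcal F$, w.h.p. Apply its change, and call the resulting working graph $\tilde G$. On $\tilde G$, any algorithm of radius $R=o(\log n/\log\log n)$ has expected error at least $1/2-o(1)$ for the working spins.

The adversary outputs the graph $G$ that agrees with $\tilde G$ on pairs of uncorrupted nodes, and with $G_0$ on all other pairs. This is a monotone change of $G_0$ for the true spins, and it adds $O(nd)$ edges in expectation. If the procedure aborts or the budget is exceeded, which has probability $o(1)$, the adversary outputs $G_0$.

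W.h.p. the graph $G_0\cup\tilde G$ has polylogarithmic degrees. So at most $n^{2/3+o(1)}$ nodes lie within distance $R$ of a corrupted node in it. Every other node has the same spin and the same ball in the true and working instances. The error bound therefore carries over to $G$. □

*Proof (of Theorem 2).* For (i), let $w^s$ be the indicator of the nodes to which the oracle gives label $s$. W.h.p. both vectors have mass $(1+o(1))rn/2$ and purity $x+o(1)$. Skip the spreading, apply Lemmas 3 and 4, and let $\varepsilon\to0$ slowly.

For (ii), condition on the oracle's answers. The spins are then independent, with beliefs in $\{1-x,1/2,x\}$. Apply Lemma 5 with $U=V$ and average over the nodes. The budget is handled as above. □

## 4 Discussion and future works

On the SBM, a few labels make community detection a local problem. Under Assumptions 1–4, and for non-critical $p/q$, this remains true only down to a label fraction of about $d^{-\gamma}$. Above that point, unlabeled nodes are of real help despite the adversary. Indeed $\gamma>1$, so recovery is possible when almost no node has a labeled neighbor. Below it, changes that only reinforce the communities make the labels locally useless.

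Two gaps remain in Theorem 1. Its bounds differ by a power of $\log d$, and the lower bound does not cover the critical ratios, such as $p=2q$.

Our adversary makes essential use of the labeled set. The threshold may be much lower if the labels are drawn after the graph has been modified. In the other direction, the radius of our algorithm grows with the logarithm of the adversary's budget per node, and we do not know what is possible when the budget is unlimited. It would also be useful to remove the need to know $p$ and $q$, and to treat several communities of unequal sizes.

## A Background results on edge counts

*Proof (of Lemma 1).* Condition on spins with $|V_\pm|=n/2+O(n^{2/3})$, which holds w.h.p. We first treat the adjacency matrix $A_0$ of $G_0$.

Call a node *atypical* if its intra- or inter-community degree differs from $a$, respectively $b$, by more than $d/g$. By Chernoff's bound and the Cauchy–Schwarz inequality, the sum of $d+\deg u$ over the atypical nodes has expectation $O(nd\,e^{-\Omega(d/g^2)})$. So this sum is at most $\zeta$ w.h.p., which proves (3) for $A_0$.

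For $B\subset V_s$ and $B'\subset V_{s'}$, the count $1_B^TA_01_{B'}$ is a sum of independent variables in $[0,2]$. Its mean is $p_{ss'}(|B||B'|-|B\cap B'|)$. By Bernstein's inequality, there is an absolute constant $C$ such that the count deviates from its mean by more than $p|B||B'|/g+Cgy$ with probability at most $2e^{-y}$.

Let $H(j)=j\log(en/j)$, and take $y=H(|B|)+H(|B'|)+3\log n$. A union bound shows that w.h.p. no pair $B,B'$ has such a deviation. Moreover,

$$H(j)\le(\gamma+2)gj+nd^{-\gamma-2}.$$

This proves (4) for $A_0$ and indicator vectors. For general $w$ and $w'$, take $B=\{w>\xi\}$ and $B'=\{w'>\xi'\}$, with $\xi,\xi'$ independent and uniform on $[0,1]$, and average.

Finally, w.h.p. every admissible $G$ has at most $2nd^\kappa$ edges. So at most $4nd^{-\gamma-2}$ of its nodes have degree above $2^{t_0}$. By the bound on atypical nodes, these nodes meet $O(\zeta)$ edges of $G_0$. Removing those edges changes the left sides of (3) and (4) by $O(\zeta)$. □
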